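# Identifying Performative Effects Without Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a prediction influences the outcome it forecasts, logged data need not reveal the size of that influence. Mendler-Dünner, Ding and Wang (2022) give three conditions under which it does: predictions are randomized, come from an overparameterized model, or are discrete. We give a short, self-contained proof of this result. The main simplification concerns discrete predictions, where earlier proofs integrate a gradient along paths or chain together limits at decision boundaries. We use only that a countable interval is a point. The argument needs no differentiability and no regularity of the decision regions. We also show that the discrete statement, read literally, is false without two conditions that its original proof uses implicitly. For classification on an arbitrary covariate support, we determine exactly when its conclusion holds.

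## 1 Introduction

A student who is predicted to fail may be moved to a slower class, and may do worse as a result. Perdomo et al. (2020) brought such feedback into learning theory under the name *performative prediction*. To foresee what a new model will do, one must separate the effect of the prediction from the effect of the covariates behind it. This is difficult because the prediction is usually a function of those covariates.

Mendler-Dünner, Ding and Wang (2022), henceforth MDW, ask when the separation is possible. Their main result has three parts, which establish identifiability from randomization, overparameterization and discreteness (their Propositions 4, 5 and 6).

### 1.1 Our work

We prove all three parts by subtracting two mechanisms that fit the same data and showing that the difference vanishes.

**Randomization and overparameterization.** The first part is an inclusion of sets, and the second is a division by a scalar. These arguments are streamlined forms of those of MDW.

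**Discrete predictions.** For the third part we take a different route. The difference of two separable mechanisms has the form $a(x)-b(\hat y)$. If it vanishes on the data, then $a$ takes the same values on the covariates as $b$ takes on the labels. The first set of values is an interval and the second is countable, so both are a single point. This is the whole proof.

**The exact scope of the result.** The proof in MDW integrates along a path in the covariate support, starting from a point where the label of interest is observed. Their statement guarantees neither the path nor the starting point, and it can fail when either is missing (Examples 3.1 and 3.2). Our proof needs only a connected support and an observed label. To lose no valid case of classification, we also give a necessary and sufficient condition for every support and every countable label space.

### 1.2 Broader context and related work

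The proof of MDW for discrete predictions builds on Wang and Blei (2019) and Puli et al. (2020). It recovers the gradient of the direct effect from the observed regression function and then integrates it.

A second approach comes from regression discontinuity designs, where an effect is recovered from one-sided limits at a threshold (Hahn et al., 2001). The closest result of this kind is Proposition 1 of Narita et al. (2023), which treats finitely many actions with constant effect differences. They define approximate propensity scores as limits of averages over shrinking balls, and identify a contrast wherever two scores are positive. They then add contrasts along a chain of actions, whose existence they assume. Our proof dispenses with the scores, the limits and the chain. On the other hand, they need continuity only at decision boundaries, and they obtain an estimator.

Our ingredients are classical. Reducing identification of an additive model to an equation between a function of one regressor and a function of another is standard; see Newey et al. (1999) and the notion of measurable separability in Florens et al. (2008). Our exact criterion is a topological version of connectedness in two-way designs, which Dong and Ma (2022) use for additive models with two finite-valued features. The fact about countable intervals is textbook material. Our contribution is to observe that it suffices here.

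## 2 The causal model

We use the model of MDW:
$$
X\sim\mathcal D_X,\qquad \hat Y=f(X,\xi_f),\qquad Y=g(X,\hat Y)+\xi_Y .
$$
The variables $X,\xi_f,\xi_Y$ are independent, and $\xi_Y$ has mean zero. The support of $\mathcal D_X$ is $\mathcal X\subseteq\mathbb R^d$. Predictions lie in a set $\mathcal Y\subseteq\mathbb R$ with at least two elements, since otherwise there is no other prediction to extrapolate to. We write $f(x)$ for the possibly random prediction at $x$. The target is
$$
\mathcal M_Y(x,\hat y):=\mathbb E[Y\mid X=x,\mathrm{do}(\hat Y=\hat y)]=g(x,\hat y).
$$

Throughout, countable includes finite. A function on a subset of Euclidean space is called differentiable if it extends differentiably to an open neighborhood of that subset.

## 3 Identifying the mechanism

### 3.1 Problem setup

Data are collected under a predictor $f_\theta$. Call $(x,\hat y)\in\mathcal X\times\mathcal Y$ *observable* if $\hat y$ lies in the support of $f_\theta(x)$. For a deterministic predictor, these are the pairs $(x,f_\theta(x))$. Structural assumptions are expressed by a class $\mathcal H$ of real functions that contains $g$.

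**Definition 1 (identifiability).** A function $h\in\mathcal H$ *fits the data* if $h=g$ on all observable pairs. The mechanism $\mathcal M_Y$ is *identifiable on* a set of pairs if every $h$ that fits the data equals $g$ on that set. When no set is named, it is $\mathcal X\times\mathcal Y$.

This is the definition of MDW, with the support of the data read as in their proofs. Appendix B treats almost-sure agreement. Identifiability passes from $\mathcal H$ to any subclass, so enlarging $\mathcal H$ strengthens a positive result. Proofs of the propositions are in Appendix A.

### 3.2 The obstacle

Without randomness or structure, identification is impossible (MDW, Proposition 3).

**Proposition 1 (Deterministic predictions).** *If $f_\theta$ is deterministic and $\mathcal H$ is unrestricted, then $\mathcal M_Y$ is not identifiable.*

### 3.3 Identifiability from randomization

MDW define output overlap through a ratio of probabilities, and note that it entails an inclusion of supports. We assume only the inclusion.

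**Proposition 2 (Output overlap).** *Suppose $\operatorname{supp}f_\phi(x)\subseteq\operatorname{supp}f_\theta(x)$ for every $x\in\mathcal X$. Then $\mathcal M_Y$ is identifiable on all pairs $(x,\hat y)$ with $\hat y\in\operatorname{supp}f_\phi(x)$.*

### 3.4 Identifiability from overparameterization

Let $\mathcal G$ be a vector space of real functions on $\mathcal X$. MDW call $f_\theta$ overparameterized if it is not a scalar multiple of a member of $\mathcal G$. For a vector space, this just says $f_\theta\notin\mathcal G$.

**Proposition 3 (Overparameterization).** *Let $f_\theta$ be deterministic, and let*
$$
\mathcal H=\{h_1(x)+\alpha\hat y:\ h_1\in\mathcal G,\ \alpha\in\mathbb R\}.
$$
*Then $\mathcal M_Y$ is identifiable if and only if $f_\theta\notin\mathcal G$.*

The candidates in MDW are functions $h=h_1(x)+\alpha\hat y$ whose sections $h(\cdot,\hat y)$ lie in $\mathcal G$. They belong to our class, because $h_1$ is a linear combination of the sections at two distinct predictions.

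### 3.5 Identifiability from discrete predictions

Proposition 6 of MDW assumes that $g(x,\hat y)=g_1(x)+g_2(\hat y)$ with differentiable components, that $X$ is continuous, and that $\hat Y$ is discrete with at least two values of positive probability. It concludes that $\mathcal M_Y$ is identifiable. The following examples satisfy these hypotheses and violate the conclusion.

**Example 3.1 (A gap in the support).** Let $X$ be uniform on $[0,1]\cup[2,3]$, let $\mathcal Y=\{0,1\}$, and let $f_\theta(x)=\mathbf 1\{x\ge2\}$. Take a smooth function $s$ equal to $0$ on $[0,1]$ and to $1$ on $[2,3]$. The mechanisms $g=\hat y$ and $h=s(x)$ generate the same data. Under the first the prediction fulfills itself, and under the second it has no effect.

**Example 3.2 (A prediction that is never made).** Let $X$ be uniform on $[-1,1]$, let $\mathcal Y=[0,1]$, and let $f_\theta(x)=\mathbf 1\{x>0\}$. The mechanisms $g=\hat y$ and $h=\hat y^2$ generate the same data but differ at $\hat y=1/2$.

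We therefore make the two implicit conditions explicit. Say that $f_\theta$ has *label set* $L$ if it takes values in $L$ and every element of $L$ occurs in an observable pair. The predictor may be randomized.

**Proposition 4 (Discrete predictions).** *Let $\mathcal X$ be connected, and let $f_\theta$ have a countable label set $L$. Let $\mathcal H$ consist of all functions $h_1(x)+h_2(\hat y)$ with $h_1$ continuous. Then $\mathcal M_Y$ is identifiable on $\mathcal X\times L$.*

If the second components are also continuous, as in MDW, the conclusion extends by continuity to all predictions in the closure $\overline L$. It extends no further, because one can add to $g_2$ a smooth bump supported outside $\overline L$. Hence, on a connected support, the conclusion of MDW holds exactly when $L$ is dense in $\mathcal Y$.

A disconnected support can still permit identification if shared labels tie its pieces together. The following notion describes the only obstruction.

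**Definition 2 (split).** A *split* is a pair of locally constant maps $s:\mathcal X\to\{0,1\}$ and $r:\mathcal Y\to\{0,1\}$ such that $s(x)=r(\hat y)$ for all observable pairs, but not for all pairs.

For finite $\mathcal Y$, a split exists precisely when some label is never used, or when $\mathcal X$ divides into two disjoint nonempty closed sets that share no label.

**Proposition 5 (Exact criterion for classification).** *Let $\mathcal Y$ be countable and $\mathcal X$ arbitrary. Let $\mathcal H$ consist of all functions $h_1(x)+h_2(\hat y)$ with continuous components, or of all those with differentiable components. Then $\mathcal M_Y$ is identifiable if and only if there is no split.*

## 4 Discussion

### 4.1 What identification rests on

Discrete predictions identify their own effect because a continuous function on a connected set cannot imitate a nonconstant step function. The shape of the decision regions is irrelevant. For instance, two labels with different effects may each occupy a dense subset of an interval. The observed regression function $g(x,f_\theta(x))$ is then nowhere continuous, so it has no gradient to integrate, yet Proposition 4 applies unchanged.

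For binary labels, discreteness is in fact a case of overparameterization. Every function on $\{0,1\}$ is affine, and a nonconstant classifier on a connected support lies outside the space $\mathcal G$ of continuous functions.

### 4.2 Limitations

Our arguments establish uniqueness and give no finite-sample rates. Proposition 5 concerns countable label spaces. We give no exact criterion when the support is disconnected and the labels are dense in an uncountable $\mathcal Y$.

## A Proofs

Sections A.2–A.4 prove the three-part main result.

### A.1 Proof of Proposition 1

The function $h(x,\hat y)=g(x,\hat y)+f_\theta(x)-\hat y$ fits the data and differs from $g$ whenever $\hat y\ne f_\theta(x)$. ∎

### A.2 Proof of Proposition 2

Every pair in question is observable, so any $h$ that fits the data equals $g$ there. ∎

### A.3 Proof of Proposition 3

Let $f_\theta\notin\mathcal G$, and let $h$ fit the data. Write $h-g=a(x)-c\hat y$ with $a\in\mathcal G$, so that $a=cf_\theta$. If $c\neq0$, then $f_\theta=a/c\in\mathcal G$, a contradiction. Hence $c=0$ and $a=0$.

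Conversely, if $f_\theta\in\mathcal G$, then the function in A.1 belongs to $\mathcal H$. ∎

### A.4 Proof of Proposition 4

Let $h$ fit the data, and write $h-g=a(x)-b(\hat y)$ with $a$ continuous. Each $x\in\mathcal X$ is observable with some $\ell\in L$ and vice versa, so
$$
a(\mathcal X)=b(L).
$$
The left side is an interval, since $\mathcal X$ is connected, and the right side is countable. Both are therefore a single point, and $h=g$ on $\mathcal X\times L$. ∎

### A.5 Proof of Proposition 5

Suppose $h=g+a(x)-b(\hat y)$ fits the data, but $a(x_0)\ne b(y_0)$ for some pair. Each $x$ occurs in an observable pair, so $a(\mathcal X)$ lies in the countable set $b(\mathcal Y)$. Choose $t$ strictly between $a(x_0)$ and $b(y_0)$ and outside this set. The continuous functions $a$ and $b$ both avoid $t$, so $\mathbf 1\{a>t\}$ and $\mathbf 1\{b>t\}$ are locally constant. They agree on observable pairs and disagree at $(x_0,y_0)$, so they form a split.

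Conversely, given a split, $h=g+s(x)-r(\hat y)$ agrees with $g$ on observable pairs but not everywhere. It lies in $\mathcal H$ because a locally constant $\{0,1\}$-valued map is differentiable. Indeed, if its level sets $A_0,A_1$ are both nonempty, extend it by the value $i$ on the open set of points strictly closer to $A_i$ than to $A_{1-i}$. ∎

## B Almost-sure agreement

Nothing in Appendix A depends on this section. If $\xi_Y$ has finite variance, then
$$
\mathbb E\big[(h(X,\hat Y)-Y)^2\big]=\mathbb E\big[(h-g)(X,\hat Y)^2\big]+\mathbb E[\xi_Y^2].
$$
Least squares over $\mathcal H$ thus returns a function with $h(X,\hat Y)=g(X,\hat Y)$ almost surely. We record what this weaker premise gives. It also covers agreement on the topological support $T$ of $(X,\hat Y)$, since $T$ has probability one.

**Randomization.** By Fubini's theorem, for almost every $x$ the function $(h-g)(x,\cdot)$ vanishes almost surely under the law of $f_\theta(x)$. It therefore vanishes almost surely under any law absolutely continuous with respect to that one. If it is continuous, it vanishes on all of $\operatorname{supp}f_\theta(x)$, and A.2 applies for almost every $x$.

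**Overparameterization.** Suppose $f_\theta$ is not almost surely equal to a member of $\mathcal G$. Then A.3, read modulo null sets, gives $c=0$ and $a(X)=0$ almost surely.

**Finitely many labels.** Suppose $\hat Y$ lies almost surely in a finite set $L$, each of whose elements has positive probability. The difference $h-g$ is continuous on $\mathcal X\times L$, so it vanishes on $T$. The sets $\{x:(x,\ell)\in T\}$ for $\ell\in L$ are nonempty and closed. Their union is closed and has probability one, so it equals $\mathcal X$. Thus every $x$ and every $\ell$ occurs in a pair of $T$. This is all that A.4 and A.5 use, so Propositions 4 and 5 hold with $T$ as the set of observable pairs.

**Infinitely many labels.** Suppose the set $L$ of atoms of $\hat Y$ is countably infinite and has probability one. Continuity alone no longer suffices. If $X$ is uniform on $[0,1]$ and $f_\theta$ is the Cantor function, then $\hat Y$ is discrete, and the mechanisms $\hat y$ and $f_\theta(x)$ generate the same data.

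The interval argument does apply if $h_1$ and $g_1$ are differentiable and $X$ has a positive density on a connected open set $\Omega$ with closure $\mathcal X$. Write $h-g=a(x)-b(\hat y)$. Then $a(x)\in b(L)$ for all $x\in\Omega$ outside a Lebesgue-null set $N$.

Fix a ball in $\Omega$. By polar coordinates, almost every radius meets $N$ in a set of length zero. A differentiable function of one variable maps null sets to null sets (Rudin, 1987, Lemma 7.25). The image of such a radius under $a$ is therefore an interval of length zero, so $a$ equals its value at the center along the whole radius. These radii are dense, and hence $a$ is constant on the ball.

By connectedness and continuity, $a$ is constant on $\mathcal X$. Each $\ell\in L$ has positive probability, so $b(\ell)$ equals the same constant. Thus $h=g$ on $\mathcal X\times L$.
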